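# One Discarded Singular Value Undoes Variance Reduction: Tight Bounds for Distributed Muon with Low-Rank Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced momentum lets distributed Muon reach stationarity at rate $O((KT)^{-1/3})$ with $K$ nodes and $T$ iterations. The DisMUSE method of Qin, Zhang, Liang and Liu saves communication by truncating this momentum to rank $r$, at the price of a trajectory-dependent error term. We show that this term cannot be removed. For every fixed matrix size, every rank below full, every stepsize and momentum parameter, and a broad class of deterministic, history-dependent compression rules, the worst-case error is $\Omega((KT)^{-1/4})$. This is the rate of minibatch SGD, and a rank-two rule attains it. For the truncated SVD with the prescribed parameters, we show that the error term is sharp and determine the worst case on noiseless, homogeneous problems. The average gradient norm is $\Theta(1)$ when nodes take at least two steps per round. It grows like $\Theta((KT)^{1/6})$ when they synchronize at every step. All the lower bounds already hold for $2\times2$ matrices.

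## 1 Introduction

Muon [3] updates a matrix parameter along the polar factor of a momentum matrix. In distributed training, synchronizing that momentum costs as much as synchronizing the model, so it is natural to send only a low-rank part of it.

Qin, Zhang, Liang and Liu [1] study this design together with the STORM estimator [2]. Their method, DisMUSE, has rate $O((KT)^{-1/3})$ with dense momentum. For its rank-$r$ variant, DisMUSE-LR, they prove

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar W_t)\|_F\le\frac{C_\tau}{(KT)^{1/3}}+\frac{4\sqrt d\,T^{2/3}}{\tau K^{1/3}}\,\rho_{r,T}. \tag{1}
$$

Here $d$ is the smaller matrix dimension, $\tau$ is the communication period, and $\rho_{r,T}$ is the largest expected spectral tail discarded in a round. The bound gives the dense rate only when $\rho_{r,T}=O(1/T)$.

There are three reasons to hope for more. **First**, descent does not require an accurate gradient estimate, so (1) might be loose. **Second**, the parameters were chosen for dense momentum and could be retuned. **Third**, a rule that remembers what it has discarded might choose better subspaces than the truncated SVD. With $d$ fixed and $r=d-1$, one might expect to lose only a constant factor.

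We show that the exponent changes instead. Our contributions are as follows.

- **A lower bound at every rank below full.** For every admissible compression rule and every choice of parameters, the worst-case error is at least of the order of the minibatch SGD rate (Theorem 1).
- **A matching rule.** Sending two rows of the momentum attains this bound, including its dependence on $K$, $T$, the initial gap, the smoothness and the noise (Theorem 2).
- **The exact behavior of the truncated SVD.** The second term of (1) is attained on noiseless problems along which the objective increases (Theorem 3). The noiseless worst case is $\Theta((KT)^{1/6})$ for $\tau=1$ and $\Theta(1)$ for $\tau\ge2$ (Theorem 4).

## 2 Related Work

**1) Low-Rank Variance-Reduced Muon:** The closest results are (1) and the analysis of LiMuon [4], which stores a randomized low-rank approximation of the STORM estimator. Both obtain the exponent $1/3$ under conditions that tie the compression error to the momentum parameter. Error feedback can be combined with STORM [13], but it keeps dense estimators and compresses only the messages. Our results concern methods that overwrite the estimator with its compressed version.

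**2) Lower Bounds for Stochastic Optimization:** Under mean-square smoothness, the optimal dimension-free exponent is $1/3$ [5]. Lower bounds with exponent $1/4$ are known without that assumption [5], for SGD [6], and for Muon without variance reduction [9]. Dimension-dependent bounds in spectral geometry appear in [7, 8]. None of these measures the cost of compressing a variance-reduced estimator.

**3) Failures of Biased Compression:** Greedy compression can fail because of heterogeneity [11, 12] or because noise dominates the leading singular directions [10]. The examples in Theorems 3 and 4 have neither noise nor heterogeneity, and the discarded fraction of the momentum tends to zero.

**4) Techniques:** Prescribing a run and then interpolating a function is a standard approach [6, 15]. Lemma 1 uses the convex-envelope formula of [14], and the accompanying bound on the infimum is as in [6]. Lemma 4 adapts the skewed-noise example for sign methods in [16]. The energy in Lemma 5 is a discrete form of the Lyapunov functions in [17, 18].

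## 3 Problem Statement and Preliminaries

### 3.1 Distributed Matrix-Valued Optimization

We minimize $f=\frac1K\sum_kf^{(k)}$ over $\mathbb R^{d\times n}$, where $2\le d\le n$ and $f^{(k)}(W)=\mathbb E f^{(k)}(W;\xi)$. The initial model is $W_0=0$, and the gap satisfies $f(0)-\inf f\le\Delta$. We use the assumptions of [1].

**Assumption 1 (Smoothness).** $\mathbb E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W';\xi)\|_F^2\le L^2\|W-W'\|_F^2$.

**Assumption 2 (Bounded variance).** Samples are independent. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3 (Bounded heterogeneity).** $\frac1K\sum_k\|\nabla f^{(k)}(W)-\nabla f(W)\|_F^2\le\delta^2$.

The *error* of a run is the left side of (1), where $\bar W_t$ is the average model. For a given method and parameters, $\mathcal E$ is the supremum of the error over all instances with constants $(\Delta,L,\sigma,\delta)$. All our hard instances have identical nodes and $L$-smooth sample losses.

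We write $E_{ij}$ for the matrix units. A $d\times d$ matrix, such as $I$, is viewed as a $d\times n$ matrix by appending zero columns. Positive constants $c,C$ depend only on $d$ and $\tau$ unless stated otherwise.

### 3.2 The DisMUSE Recursion

For a compact SVD $M=U\Sigma V^\top$, let $\operatorname{Orth}(M)=UV^\top$, with $\operatorname{Orth}(0)=0$. Fix $\eta>0$ and $\beta\in(0,1)$, and put $a=1-\beta$. The common initial momentum $M_0$ averages $B_0$ stochastic gradients per node at $W_0$. Each node computes

$$
W_t^{(k)}=W_{t-1}^{(k)}-\eta\operatorname{Orth}(M_{t-1}^{(k)}),
$$

and the models are averaged if $\tau$ divides $t$. With a fresh sample $\xi$, the node then forms

$$
X_t^{(k)}=\nabla f^{(k)}(W_t^{(k)};\xi)+\beta\bigl(M_{t-1}^{(k)}-\nabla f^{(k)}(W_{t-1}^{(k)};\xi)\bigr). \tag{2}
$$

If $\tau$ does not divide $t$, then $M_t^{(k)}=X_t^{(k)}$. Otherwise a *synchronization rule* maps the inputs $X_t^{(1)},\dots,X_t^{(K)}$ to a common momentum $M_t$.

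Dense DisMUSE averages the inputs. DisMUSE-LR applies a rank-$r$ truncated SVD to each input, averages, and truncates again, with a fixed tie-breaking rule. The parameters prescribed in [1] are

$$
\eta=K^{1/3}T^{-2/3},\qquad a=\eta/2,\qquad B_0=\lceil T^{1/3}\rceil,\qquad T\ge\max\{K^2,\tau\}. \tag{3}
$$

### 3.3 Key Challenges in Proving a Lower Bound

When $\sigma=\delta=0$, all nodes coincide. Put $G_t=\nabla f(W_t)$, and let $R_t=X_t-M_t$ be the discarded part of the momentum. Then (2) gives

$$
G_t=M_t+D_t,\qquad D_t=\sum_{s=1}^t\beta^{t-s}R_s. \tag{4}
$$

Discarded matrices therefore accumulate, for about $1/a$ steps, into a gradient component that the momentum does not contain. Three difficulties arise in exploiting this.

**Challenge 1) Adaptive Rules:** A rule may try to make its residuals cancel. We present it with positive multiples of $I$, so that every residual is positive semidefinite.

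**Challenge 2) A Single Objective:** The prescribed gradients must come from one smooth function with a small initial gap, whatever steps the rule takes. We insert rank-one steps that keep the trajectory away from its past.

**Challenge 3) Arbitrary Tuning:** A large $a$ erases old residuals quickly. A separate stochastic instance shows that it also lets through too much noise.

## 4 A Lower Bound for General Low-Rank Synchronization

**1) Rule Description:** A rule may depend on the time, the parameters, and all past models, gradients and momenta. Its computation and storage are unrestricted.

**Definition 1 (Admissible rule).** A deterministic synchronization rule is *admissible of rank $r$* if it has two properties.

- **(R1)** If all inputs equal $X$, the output is $AX$ for some symmetric $A$ with $0\preceq A\preceq I$ and $1\le\operatorname{rank}A\le r$.
- **(R2)** If all inputs are multiples of $E_{11}$, or all are multiples of $E_{12}$, the output is their average.

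Condition (R1) allows any choice of subspace and any damping within it. Condition (R2) is a weak form of losslessness on rank-one matrices. The two-stage truncated SVD is admissible. So is a randomized SVD, for almost every fixed sequence of Gaussian sketches.

**2) Convergence Analysis:** Let

$$
\epsilon_{\rm SGD}=\Bigl(\frac{\Delta L\sigma^2}{KT}\Bigr)^{1/4}+\Bigl(\frac{\Delta L}{T}\Bigr)^{1/2}
$$

denote the standard rate of minibatch SGD [19].

**Theorem 1 (Lower bound below full rank).** *Let $1\le r\le d-1$ and $T\ge\max\{2,\sigma^2/(K\Delta L)\}$. For every admissible rule of rank $r$ and all $\eta,\beta,B_0$,*

$$
\mathcal E\ge c\,\epsilon_{\rm SGD},
$$

*where $c>0$ depends only on $d$ and $\tau$.*

The proof is in Appendix A. The matrix size stays fixed as $T$ grows, so a larger dimension-dependent constant in (1) cannot absorb the loss.

**Remark 1 (LiMuon).** The proof also applies if the direction is computed before compression. The only change is that the projection $\Pi$ in Lemma 2 becomes $I$. With $K=\tau=1$, this covers low-rank LiMuon [4] with exact orthogonalization, constant parameters, fixed sketches and stored rank below $d$.

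## 5 A Rank-Two Rule That Attains the Lower Bound

**1) Algorithm Description:** Let $d\ge3$ and $\tau=1$. Divide the times $t\ge1$ into epochs of length $\lceil4/a\rceil$. During an epoch, the nodes send and average rows $1$ and $i$ of their inputs, and all other rows are set to zero. From epoch to epoch, $i$ cycles through $2,\dots,d$. This rule is admissible of rank two.

**2) Convergence Analysis:**

**Theorem 2 (Matching upper bound).** *Let $T\ge\max\{2,\sigma^2/(K\Delta L)\}$, and choose*

$$
a=\min\Bigl\{\frac12,\sqrt{\frac{K\Delta L}{\sigma^2T}}\Bigr\},\qquad \eta=\sqrt{\frac{a\Delta}{LT}},\qquad B_0=\lceil1/a\rceil.
$$

*Then the rule above satisfies $\mathcal E\le C\epsilon_{\rm SGD}$ for every $\delta$.*

The proof is in Appendix B. For $\tau=1$ and every $2\le r\le d-1$, the best admissible rule with the best parameters thus has error $\Theta(\epsilon_{\rm SGD})$. Raising the rank from $2$ to $d-1$ can improve only the constant.

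## 6 DisMUSE with the Truncated SVD

**1) Sharpness of the Truncation Term:** We now return to DisMUSE-LR itself.

**Theorem 3 (Ascent under nearly lossless truncation).** *Let $1\le r\le d-1$, use the parameters (3), and let $T\ge C$. For every $0<\Lambda\le c\min\{\Delta,L\}$, there is an instance with $\sigma=\delta=0$ on which DisMUSE-LR has $\rho_{r,T}=\sqrt{d-r}\,a\tau\Lambda$ and, for every $0\le t\le T$,*

$$
\|\nabla f(W_t)\|_F\ge\frac{\Lambda}{200r},\qquad f(W_t)-f(W_0)\ge\frac{\Lambda(\eta t-10)}{100}.
$$

The proof is in Appendix C. On this instance the second term of (1) equals $2\sqrt{d(d-r)}\,\Lambda$. Every iterate attains it up to a factor depending only on $d$. In particular, no bound on $\rho_{r,T}$ weaker than $O(1/T)$ guarantees the dense rate. The discarded singular values in the example are only $O(a)$ times the retained ones.

**2) The Noiseless Worst Case:**

**Theorem 4 (Exact order of the error).** *Fix $d,n,\tau,\Delta,L$ and $1\le r\le d-1$, and let $\sigma=\delta=0$. With the parameters (3), DisMUSE-LR satisfies*

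$$
\mathcal E=\begin{cases}\Theta\bigl((KT)^{1/6}\bigr),&\tau=1,\\[2pt] \Theta(1),&\tau\ge2,\end{cases}
$$

*as $T\to\infty$, uniformly in $K\le\sqrt T$.*

The proof is in Appendix D. A local step orthogonalizes the tail before it is discarded, so a large hidden gradient produces descent. When $\tau=1$, the model never moves along the tail.

**Remark 2 (The divergence comes from variance reduction).** If (2) is replaced by ordinary momentum, $X_t=\beta M_{t-1}+aG_t$, then the objective and gradient stay $O(1)$ in the setting of Theorem 4. This is part of Lemma 5.

## 7 Conclusion

Within the DisMUSE recursion, admissible low-rank synchronization cannot improve on minibatch SGD in the worst case, even at rank $d-1$. With the truncated SVD and the prescribed parameters, the known error term is sharp and the method can diverge on noiseless problems.

Theorem 1 concerns constant $\eta$ and $\beta$ and the averaged error used in [1]. It does not cover parameter schedules, rules that violate (R2), or randomness drawn after the instance is chosen. We have shown that it is attained only for $\tau=1$ and $r\ge2$.

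## Appendix

**Proof roadmap.** Lemma 1 turns a prescribed sequence of inputs into an objective. Lemma 2 uses it to show that a small $a$ forces slow progress under any admissible rule. Lemmas 3 and 4 constrain $\eta$ and $a$ through scalar instances, and Theorem 1 follows. Theorem 2 compares the retained rows with a dense estimator. Theorem 3 applies Lemma 1 to a rotating subspace. Theorem 4 extends that example and matches it with Lemmas 5 and 6. An unmarked norm is the Frobenius norm.

## A Proof of Theorem 1

Fix a deterministic rule and matrices $X_0,\dots,X_T$. Define a *formal run* by $W_0=0$, $G_0=M_0=X_0$, and

$$
W_t=W_{t-1}-\eta\operatorname{Orth}(M_{t-1}),\qquad G_t=X_t+\beta(G_{t-1}-M_{t-1})\qquad(t\ge1).
$$

Here $M_t$ is the rule's output on the common input $X_t$ if $\tau$ divides $t$, and $M_t=X_t$ otherwise. Identity (4) holds for formal runs. Put

$$
F_t=\sum_{s<t}\langle G_s,W_{s+1}-W_s\rangle,\qquad c_0=\frac1{2100\,d^{3/2}}.
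$$

**Lemma 1 (Realizing a formal run).** *Suppose that, for all indices,*

$$
\|W_t-W_s\|\ge\frac{\eta|t-s|}{22\sqrt d},\qquad\|G_{t+1}-G_t\|\le c_0L\eta. \tag{5}
$$

*Then there is an $L$-smooth $f$ with $f(W_t)=F_t$, $\nabla f(W_t)=G_t$ and*

$$
f(0)-\inf f\le\max_t\Bigl(\frac{\|G_t\|^2}{2L}-F_t\Bigr). \tag{6}
$$

*If every sample loss equals $f$, the algorithm reproduces the formal run.*

*Proof.* Define

$$
q_t^\pm(W)=F_t+\langle G_t,W-W_t\rangle\pm\frac L2\|W-W_t\|^2.
$$

We first show that $q_s^-\le q_t^+$ for all $s,t$. Let $u=\|W-W_s\|+\|W-W_t\|$. By (5), $\eta|t-s|\le22\sqrt d\,u$. Each step has length at most $\sqrt d\,\eta$, so

$$
|F_t-F_s-\langle G_s,W_t-W_s\rangle|\le c_0L\sqrt d\,\eta^2|t-s|^2\le484\,c_0d^{3/2}Lu^2.
$$

Also $|\langle G_t-G_s,W-W_t\rangle|\le22c_0\sqrt d\,Lu^2$. The two quadratic terms in $q_t^+-q_s^-$ sum to at least $Lu^2/4$, which dominates these two bounds together.

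Let $Q=\frac L2\|\cdot\|^2$, and let $\psi$ be the convex envelope of $\min_t(q_t^++Q)$. Its conjugate is $\max_t(q_t^++Q)^*$, which is $1/(2L)$-strongly convex. Hence $\psi$ is convex and $2L$-smooth. By cocoercivity, $f=\psi-Q$ is $L$-smooth.

Each $q_s^-+Q$ is an affine minorant of $\min_t(q_t^++Q)$. Therefore $q_s^-\le f\le q_s^+$, which fixes the value and gradient of $f$ at $W_s$. With $F_*=\min_t(F_t-\|G_t\|^2/(2L))$, the function $F_*+Q$ is also a convex minorant. Thus $f\ge F_*$, which gives (6). The last claim follows from (2) by induction on $t$. ∎

**Lemma 2 (Accumulating residuals).** *Let $S=\min\{1/a,T\}$, and let $P$ be a multiple of $\tau$ with $8\le P\le S/2$. For every admissible rule of rank at most $d-1$, there is an $L$-smooth noiseless instance with*

$$
\text{error}\ \ge c_1\frac{L\eta S}{P},\qquad f(0)-\inf f\le C_1\frac{L\eta^2ST}{P^2}.
$$

*Proof.* Put $\mu=c_0L\eta/(4\sqrt d)$ and $\iota=\mu/(8T)$. Prescribe

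$$
X_t=\begin{cases}\mu I,&t=jP\text{ for some }j\ge1,\\ -\iota E_{12},&t=jP\pm1\text{ for some }j\ge1,\\ -\iota E_{11},&\text{otherwise.}\end{cases}
$$

In the last two cases, (R2) gives $R_t=0$. The steps $W_{t+1}-W_t$ are then $\eta E_{12}$ and $\eta E_{11}$, respectively.

In the first case, (R1) gives $M_t=\mu A$. The step is $-\eta\Pi$, where $\Pi\ne0$ is the orthogonal projection onto the range of $A$. The residual $R_t=\mu(I-A)$ satisfies

$$
0\preceq R_t\preceq\mu I,\qquad\operatorname{tr}R_t\ge\mu. \tag{7}
$$

*Separation.* Consider $k\ge1$ consecutive steps. The steps $\eta E_{11}$ and $-\eta\Pi$ are symmetric. If the block contains a step $\eta E_{12}$, then $W_{12}-W_{21}$ increases by at least $\eta$. Otherwise the block is a single projection step or consists only of steps $\eta E_{11}$. In every case the displacement has norm at least $\eta/2$.

Any eight consecutive steps include at most one projection step and two steps $\eta E_{12}$. They therefore increase $W_{11}$ by at least $4\eta$. A shorter block decreases it by at most $\eta$. The displacement over $k$ steps thus has norm at least

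$$
\eta\max\{1/2,\;k/2-5\}\ge\eta k/22.
$$

*Gradient increments.* Each of $\|M_t\|$, $\|R_t\|$ and $a\|D_t\|$ is at most $\sqrt d\,\mu$. By (4), $\|G_{t+1}-G_t\|\le4\sqrt d\,\mu=c_0L\eta$. Hence Lemma 1 applies.

*Error.* Let $u_t=\sum_{1\le j\le t/P}\beta^{t-jP}$. Since $aP\le1/2$,

$$
u_t\le\min\Bigl\{\frac TP,\frac1{1-\beta^P}\Bigr\}\le\frac{2S}P.
$$

For $t\ge T/2$, the interval $(t-S/2,t]$ contains at least $S/(4P)$ positive multiples of $P$. Each has weight at least $\beta^{S/2}\ge1/2$. So $u_t\ge S/(8P)\ge1/4$, and (7) gives

$$
\sqrt d\,\|G_t\|\ge\operatorname{tr}G_t\ge\mu u_t-\iota\ge\frac{\mu S}{16P}.
$$

At least a third of the indices $0\le t<T$ satisfy $t\ge T/2$. This proves the error bound.

*Gap.* For all $t$ we have $\|G_t\|\le C\mu S/P$. Since $D_t\succeq0$, a step $\eta E_{11}$ lowers $F_t$ by at most $\eta\iota$. There are at most $6T/P$ other steps, and each lowers $F_t$ by at most $C\eta\mu S/P$. Thus $-F_t\le CL\eta^2ST/P^2$. Since $S\le T$, the same bound holds for $\|G_t\|^2/(2L)$. Now apply (6). ∎

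The next two lemmas use losses that depend only on $w=W_{11}$. By (R2), every admissible rule then averages exactly, and $\operatorname{Orth}$ acts as the sign function.

**Lemma 3 (Constraints on the stepsize).** *For $T\ge2$,*

$$
\mathcal E\ge\min\Bigl\{\frac\Delta{2\eta T},\sqrt{\Delta L}\Bigr\}\qquad\text{and}\qquad\mathcal E\ge\frac{L\eta}6.
$$

*Proof.* Let $g$ be the minimum in the first bound. Take a noiseless loss whose derivative is $g+L(w+\eta T)$ clipped to $[0,g]$. Its gap is $g\eta T+g^2/(2L)\le\Delta$. Every iterate has $w\ge-\eta T$, so its gradient has norm $g$.

For the second bound, take $\frac L2(w+\iota)^2$ with $0<\iota\le\min\{\eta/2,\sqrt{\Delta/L}\}$. The momentum equals the gradient, so $w$ alternates between $0$ and $-\eta$. At every odd time the gradient has norm at least $L\eta/2$. ∎

**Lemma 4 (Constraint on the momentum parameter).** *If $aT\ge128$, then*

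$$
\mathcal E\ge c\min\{\sigma\sqrt{a/K},\,L\eta T\}.
$$

*Proof.* We may assume $\sigma>0$. Put $p=a/(40K)$ and $g=\sigma\sqrt p/2$. Let $\phi'(w)$ be $Lw$ clipped to $[-g,g]$, and take

$$
f^{(k)}(W;\xi)=\phi(w)+2g(\xi/p-1)w,\qquad\xi\sim\operatorname{Bernoulli}(p).
$$

The gap is zero and the variance is at most $\sigma^2$. By (2),

$$
M_t^{(k)}=\bigl(\phi'(w_t^{(k)})-2g+2gY_t^{(k)}/p\bigr)E_{11}.
$$

Here $Y_0^{(k)}$ is the mean of the initial samples, and $Y_t^{(k)}=\beta Y_{t-1}^{(k)}+a\xi_t^{(k)}$, followed by averaging at synchronization times. Node $k$ steps to the right whenever $Y_t^{(k)}<p/2$.

Let $h=\lceil3/a\rceil\le4/a$ and $t\ge h$. With probability at least $1-Khp\ge0.9$, all samples from the last $h$ iterations vanish. The contribution of older samples to $Y_t^{(k)}$ has mean $p\beta^h\le pe^{-3}$. By Markov's inequality, it reaches $p/2$ with probability less than $0.1$. Each node therefore steps to the right with probability at least $0.8$.

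For $t\ge T/2\ge16h$, it follows that $\mathbb E\bar w_t\ge\eta(0.6t-1.6h)\ge\eta t/2$. Since $\bar w_t\le\eta t$, we get $\Pr(\bar w_t\ge\eta t/4)\ge1/3$. Hence $\mathbb E|\phi'(\bar w_t)|\ge\frac13\min\{g,L\eta T/8\}$ for these $t$. ∎

**Proof of Theorem 1.** Assume $\mathcal E<\infty$, and set $\epsilon=C_0\mathcal E$. Choose $C_0$ large enough that $2c_1C_0>1$ and that Lemmas 3 and 4 give

$$
\epsilon\ge L\eta,\qquad\epsilon\ge\min\Bigl\{\frac\Delta{\eta T},\sqrt{\Delta L}\Bigr\},\qquad\epsilon\ge\min\{\sigma\sqrt{a/K},L\eta T\}\ \text{ if }aT\ge128. \tag{8}
$$

The hypothesis on $T$ implies $\epsilon_{\rm SGD}\le2\sqrt{\Delta L}$. We may therefore assume $\epsilon\le c_2\sqrt{\Delta L}$ for a small constant $c_2<1$. Then (8) gives $\eta T\ge\Delta/\epsilon$.

We claim that

$$
S\le C\,\frac{T\epsilon^2}{\Delta L}. \tag{9}
$$

Let $x=L\eta S/\epsilon$, so that $x\le S$. If $x<16\tau$, then $S<16\tau\epsilon/(L\eta)$, and (9) follows from the lower bound on $\eta$.

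Otherwise, take $P=\tau\lfloor x/(2\tau)\rfloor\in[x/4,x/2]$, which satisfies $8\le P\le S/2$. The instance of Lemma 2 has error at least $2c_1\epsilon>\mathcal E$. By the definition of $\mathcal E$, its gap must exceed $\Delta$. Thus

$$
\Delta<C_1\frac{L\eta^2ST}{P^2}\le16C_1\frac{T\epsilon^2}{LS},
$$

which again gives (9).

For $c_2$ small enough, (9) implies $S\le T/128$. Hence $S=1/a$, $aT\ge128$, and

$$
a\ge c\,\frac{\Delta L}{T\epsilon^2}. \tag{10}
$$

Since $a<1$, this yields $\epsilon\ge c\sqrt{\Delta L/T}$. Moreover, $L\eta T\ge\Delta L/\epsilon>\epsilon$, so (8) forces $\epsilon^2\ge\sigma^2a/K$. Together with (10), this gives $\epsilon^4\ge c\Delta L\sigma^2/(KT)$. ∎

## B Proof of Theorem 2

Since $\tau=1$, all nodes share $W_t$ and $M_t$. Write $G_t=\nabla f(W_t)$, $O_t=\operatorname{Orth}(M_t)$ and

$$
\varepsilon=\sigma\sqrt{a/K}+L\eta/a.
$$

Let $\bar g_t$ be the node average of the sample gradients at time $t$. Along the actual trajectory, define the dense estimator

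$$
H_0=M_0,\qquad H_t=\bar g_t(W_t)+\beta\bigl(H_{t-1}-\bar g_t(W_{t-1})\bigr).
$$

Its innovations are conditionally centered and independent across nodes. Assumptions 1 and 2 therefore give the usual STORM recursion

$$
\mathbb E\|H_t-G_t\|^2\le\beta^2\,\mathbb E\|H_{t-1}-G_{t-1}\|^2+\frac{2(a^2\sigma^2+dL^2\eta^2)}K.
$$

The initial value is at most $a\sigma^2/K$. Hence $\mathbb E\|H_t-G_t\|\le C\varepsilon$ for all $t$.

Consider an epoch that starts at $t_0$ and keeps rows $1$ and $i$. Let $A$ be the projection onto these rows. The first rows of $M_t$ and $H_t$ always agree. During the epoch, row $i$ of $M_t-H_t$ is multiplied by $\beta$ at each step. At time $t_0-1$, it is zero in the first epoch and equals row $i$ of $-H_{t_0-1}$ in later epochs. Thus

$$
\|M_t-AH_t\|_*\le\beta^{t-t_0+1}\|AH_{t_0-1}\|.
$$

Since $O_t=AO_t$, duality between the spectral and nuclear norms gives

$$
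\langle G_t,O_t\rangle\ge\|AG_t\|_*-2\|AG_t-M_t\|_*.
$$

Group the epochs into cycles of $d-1$. Let $G$ be the gradient just before a given cycle, and let $\ell=\lceil4/a\rceil$. By smoothness, $\|G_t-G\|\le C\varepsilon$ throughout the cycle. Combining the bounds above,

$$
\mathbb E\langle G_t,O_t\rangle\ge(1-2\beta^{t-t_0+1})\,\mathbb E\|AG\|-C\varepsilon.
$$

Over an epoch, the coefficients sum to at least $\ell-2/a\ge\ell/2$. Over a cycle, the projections cover every row, so the norms $\|AG\|$ sum to at least $\|G\|$. Therefore

$$
\sum_{t\in\text{cycle}}\mathbb E\langle G_t,O_t\rangle\ge c\sum_{t\in\text{cycle}}\mathbb E\|G_{t-1}\|-C\ell\varepsilon.
$$

The same duality bound gives $\mathbb E\langle G_0,O_0\rangle\ge-C\varepsilon$.

For the analysis, continue the run to the end of the cycle containing $T$. Since $aT\ge1$, the extended run has at most $CT$ steps. Smoothness gives $\eta\sum_t\mathbb E\langle G_t,O_t\rangle\le\Delta+CL\eta^2T$. We conclude that

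$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|\le C\Bigl(\frac\Delta{\eta T}+\frac{L\eta}a+\sigma\sqrt{\frac aK}\Bigr).
$$

Substituting $a$ and $\eta$ proves the theorem. ∎

## C Proof of Theorem 3

Under (3), $a\le T^{-1/2}/2$, so we may assume $a\tau<1/(100d)$. Put

$$
\mu=a\tau\Lambda,\qquad b=\frac\Lambda{100r}>\mu.
$$

Let $z_t=\cos(at)e_1+\sin(at)e_2$ and $y_t=-\sin(at)e_1+\cos(at)e_2$. Define the rank-$r$ projections

$$
\Pi_t=z_tz_t^\top+\sum_{i=3}^{r+1}E_{ii}.
$$

Prescribe $X_t=-b\Pi_t+\mu(I-\Pi_t)$ at positive multiples of $\tau$, and $X_t=-b\Pi_t$ at all other times.

Since $b>\mu$, the truncation is unique and $M_t=-b\Pi_t$ for all $t$. Each client discards a tail of norm $\mu\sqrt{d-r}$, and the server discards nothing. This gives the stated value of $\rho_{r,T}$. The formal run satisfies

$$
W_{t+1}-W_t=\eta\Pi_t,\qquad G_t=-b\Pi_t+\mu\sum_s\beta^{t-s}(I-\Pi_s),
$$

where sums over $s$ range over the positive multiples of $\tau$ up to $t$. In particular, $\|G_t\|\le C\Lambda$.

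*Realizability.* The trace of $W_t$ increases by $r\eta$ at each step, which gives the first condition in (5). Also

$$
\|G_{t+1}-G_t\|\le2ab+2\sqrt d\,\mu\le3\sqrt d\,\mu\le c_0L\eta/2
$$

when $\Lambda\le cL$. Hence Lemma 1 applies.

*Ascent.* We have

$$
\langle G_t,\Pi_t\rangle=-\frac\Lambda{100}+\mu\sum_s\beta^{t-s}\sin^2(a(t-s)).
$$

This is always at least $-\Lambda/100$. For $t\ge2/a$, at least $1/(2a\tau)$ terms have $a(t-s)\in[1,2)$. In each of them $\sin^2(a(t-s))\ge0.7$, and $\beta^{t-s}\ge1/16$ because $\beta^{1/a}\ge1/4$. These terms contribute at least $\Lambda/50$, so $\langle G_t,\Pi_t\rangle\ge\Lambda/100$. Summing,

$$
F_t\ge\frac{\eta\Lambda}{100}\Bigl(t-\frac5a\Bigr)=\frac{\Lambda(\eta t-10)}{100}. \tag{11}
$$

By (6), the gap is at most $\Lambda/10+C\Lambda^2/L$. This is at most $\Delta$ when $\Lambda\le c\min\{\Delta,L\}$.

*Gradient norm.* If $at\le3/4$, then

$$
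y_t^\top G_ty_t-z_t^\top G_tz_t=b+\mu\sum_s\beta^{t-s}\cos(2a(t-s))\ge b,
$$

so $\|G_t\|\ge b/2=\Lambda/(200r)$. If $at>3/4$, at least $1/(2a\tau)$ terms have $a(t-s)\in[0,3/4)$. Therefore

$$
\|G_t\|\ge y_t^\top G_ty_t=\mu\sum_s\beta^{t-s}\cos^2(a(t-s))\ge\frac\mu{2a\tau}\cdot\frac14\cdot\frac12=\frac\Lambda{16}.\qquad∎
$$

## D Proof of Theorem 4

In this appendix, constants may also depend on $\Delta$ and $L$. Under (3),

$$
\eta=2a,\qquad aT=\tfrac12(KT)^{1/3}\to\infty,\qquad a^2T\le\tfrac14.
$$

For the upper bounds, fix any instance with $\sigma=\delta=0$ and write $O_t=\operatorname{Orth}(M_t)$. Smoothness gives $\|G_t-G_{t-1}\|=O(a)$ and $\|G_t\|^2\le2L(f(W_t)-\inf f)$. Define

$$
\chi_t=\|M_{t-1}\|_*-\langle O_t,M_{t-1}\rangle\ge0.
$$

**Lemma 5 (Energy bound).** *For every $\tau$,*

$$
\max_{t\le T}\|G_t\|^2=O(aT),\qquad\sum_{t\le T}\|M_t\|_*=O(T),\qquad\sum_{t=1}^T\chi_t=O(aT).
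$$

*With ordinary momentum in place of (2), $f(W_t)-\inf f=O(1)$ for all $t\le T$.*

*Proof.* We have $\langle O_t,X_t\rangle=\|M_t\|_*$, whether or not $X_t$ is truncated. By (2),

$$
X_t=\beta M_{t-1}+aG_t+\beta(G_t-G_{t-1}).
$$

Taking the inner product with $O_t$ gives

$$
a\langle O_t,G_t\rangle=\|M_t\|_*-\beta\|M_{t-1}\|_*+\beta\chi_t+O(a). \tag{12}
$$

Insert this into $f(W_{t+1})\le f(W_t)-2a\langle O_t,G_t\rangle+O(a^2)$ and sum over $1\le t\le N$. Since $\|M_0\|_*=O(1)$,

$$
f(W_{N+1})-\inf f+2a\sum_{t=1}^N\|M_t\|_*+2\beta\sum_{t=1}^N\chi_t=O(1+aN).
$$

The three bounds follow. With ordinary momentum, the $O(a)$ term in (12) is absent, and the right side becomes $O(1+a^2N)=O(1)$. ∎

**Lemma 6 (Local steps control the tails).** *If $\tau\ge2$, then $\sum_{t\le T}\|R_t\|=O(aT)$.*

*Proof.* Let $s\le T$ be a synchronization time with $s\ge2\tau$. Put $M'=M_{s-\tau}$, $Z_s=M_s-M'$ and $\alpha=1-\beta^\tau$. For large $T$, $\alpha\le a\tau\le1/2$. Unrolling (2) over the round gives

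$$
X_s-M'=\alpha(G_s-M')+O(a),\qquad M_{s-1}-M'=\theta(X_s-M')+O(a), \tag{13}
$$

where $\theta=(1-\beta^{\tau-1})/\alpha\in[1/2,1]$.

We first bound $Z_s$. Since $M'$ has rank at most $r$, the Eckart–Young theorem gives $\|X_s-M_s\|\le\|X_s-M'\|$. Expanding,

$$
\|Z_s\|^2\le2\langle X_s-M',Z_s\rangle=2\alpha\langle G_s-M',Z_s\rangle+O(a)\|Z_s\|.
$$

Let $V_s=2\langle G_s,M_s\rangle-\|M_s\|^2$, so that $V_s\le\|G_s\|^2$. Direct expansion shows that

$$
2\langle G_s-M',Z_s\rangle=V_s-V_{s-\tau}-2\langle G_s-G_{s-\tau},M'\rangle+\|Z_s\|^2.
$$

Using $\alpha\le1/2$ and Young's inequality, we obtain

$$
\tfrac14\|Z_s\|^2\le\alpha(V_s-V_{s-\tau})+O(a^2)(1+\|M'\|).
$$

Sum over $s$. We have $V_\tau=O(1)$ because $X_\tau=G_\tau$. Lemma 5 then gives $\sum_s\|Z_s\|^2=O(a^2T)$, and Cauchy–Schwarz gives $\sum_s\|Z_s\|=O(aT)$.

The second identity in (13) reads

$$
M_{s-1}=M_s+\theta R_s+O(\|Z_s\|+a).
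$$

The matrices $M_s$ and $R_s$ have orthogonal row spaces and orthogonal column spaces. So the Lipschitz function $Y\mapsto\|Y\|_*-\langle O_s,Y\rangle$ equals $\theta\|R_s\|_*$ at $Y=M_s+\theta R_s$. It equals $\chi_s$ at $Y=M_{s-1}$. Hence

$$
\|R_s\|\le2\chi_s+O(\|Z_s\|+a).
$$

Summing, and using Lemma 5 and $\|R_\tau\|=O(1)$, proves the claim. ∎

**Proof of Theorem 4.** Lemma 5 gives $\mathcal E=O((KT)^{1/6})$ for every $\tau$. For $\tau\ge2$, identity (4) and Lemmas 5 and 6 give

$$
\sum_{t<T}\|G_t\|\le\sum_{t<T}\|M_t\|+\frac1a\sum_{t<T}\|R_t\|=O(T).
$$

Thus $\mathcal E=O(1)$, and Theorem 3 gives the matching lower bound.

It remains to prove the lower bound for $\tau=1$. We let the example of Appendix C climb for three quarters of the run. We then stop the rotation and use the height gained to support a large hidden gradient.

Fix $\Lambda=c\min\{\Delta,L\}$ with $c$ small, and keep $\mu$ and $b$ as in Appendix C. Let $T_1=\lceil3T/4\rceil$, and replace the angle $at$ by $a\min\{t,T_1\}$ in the definitions of $z_t$, $y_t$ and $\Pi_t$. Put

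$$
\gamma=\frac15\sqrt{\frac{L\eta\Lambda}{dT}},\qquad g_t=\gamma\max\{t-T_1,0\}.
$$

Prescribe $X_0=-b\Pi_0$ and

$$
X_t=-b\Pi_t+(\mu+g_t-\beta g_{t-1})(I-\Pi_t)\qquad(t\ge1).
$$

The coefficient of $I-\Pi_t$ is positive and at most $\mu+\gamma(1+aT)=O(a+\sqrt{a^3T})$. This tends to zero while $b$ is fixed. So for large $T$ we again have $M_t=-b\Pi_t$, and the steps are $\eta\Pi_t$. By (4),

$$
G_t=-b\Pi_t+\mu\sum_{s=1}^t\beta^{t-s}(I-\Pi_s)+g_t(I-\Pi_{T_1}).
$$

The last term adds at most $\sqrt d\,\gamma=o(\eta)$ to each gradient increment, so (5) still holds.

For $t\le T_1$, the run is that of Appendix C. For $t\ge T_1$, we still have $\langle G_t,\Pi_t\rangle\ge-\Lambda/100$. By (11), for large $T$ and $T_1\le t\le T$,

$$
F_t\ge\frac{\eta\Lambda}{100}\Bigl(\frac T2-\frac5a\Bigr)\ge\frac{\eta\Lambda T}{400}.
$$

Since $g_t\le\gamma T/4$,

$$
\frac{\|G_t\|^2}{2L}\le\frac{C_d\Lambda^2+dg_t^2}{L}\le\frac{C_d\Lambda^2}L+\frac{\eta\Lambda T}{400},
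$$

where $C_d$ depends only on $d$. By (6), the gap is again at most $\Delta$.

Finally, $\|G_t\|\ge y_t^\top G_ty_t\ge g_t$. The error is therefore at least

$$
\frac1T\sum_{t<T}g_t=\Omega(\gamma T)=\Omega(\sqrt{\eta T})=\Omega\bigl((KT)^{1/6}\bigr).\qquad∎
$$
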